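# Lower Bounds for Normalizing and Learning Transducers with Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boiret, Lemay and Niehren learn rational functions with time and data polynomial in the size of a normal form for transducers with look-ahead. We compare normal forms with the smallest such transducer. Over growing alphabets, their normal form can be exponentially larger, and so can every normal form that commutes with the renaming of letters. Over binary alphabets, the smallest size is NP-hard to approximate within any polynomial. Every normal form computable in output-polynomial time has an almost exponential blow-up, unless SAT is decidable in time $2^{n^{o(1)}}$. Unless P = NP, no learner that takes the domain as input converges to a single transducer from time and data polynomial in the sizes of the domain automaton and the smallest transducer.

## 1 Introduction

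Automata and transducers are commonly learned by identifying a normal form. For deterministic automata and subsequential transducers this costs little, since the normal form is essentially a smallest machine [7,15]. Polynomial bounds in the size of the normal form then hold for every machine that defines the target.

Rational functions are defined by deterministic transducers with look-ahead ($\mathrm{DT}_\ell$s) [9]. Two normal forms are used in [4]. The right-minimal form of Reutenauer and Schützenberger [18] minimizes the look-ahead first. The diagonal form of Boiret, Lemay and Niehren [4] may accept a larger look-ahead, and can be smaller overall. These authors learn the diagonal form from polynomial time and data, and ask whether other representations lead to negative results. The strongest improvement of their theorem within this model would replace the diagonal form by the smallest $\mathrm{DT}_\ell$.

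We prove three obstructions to such an improvement. The first is unconditional. We construct functions over $O(n^3)$ letters that have $\mathrm{DT}_\ell$s with $O(n^4)$ states, but need $2^{n/3}$ states if the look-ahead respects the symmetries of the function. Hence every Myhill–Nerode congruence defined from the function alone suffers an exponential blow-up. The diagonal form, which also uses an order on letters, is exponential on the same functions.

The second obstruction allows a normal form to break symmetries in any way, but asks that it be computable in time polynomial in its input and output. Its blow-up is then superpolynomial unless P = NP. It exceeds $2^{k^{1/(\log\log k)^{O(1)}}}$ for infinitely many sizes $k$, unless SAT is decidable in time $2^{n^{o(1)}}$. This holds for total functions over binary alphabets.

The third obstruction concerns learning. Unless P = NP, arbitrary $\mathrm{DT}_\ell$s cannot be learned in polynomial time from queries with $\mathrm{DT}_\ell$ hypotheses. Nor can they be identified from polynomial time and data when the domain automaton is an input and the learner must converge to one transducer. In this setting, the question of [4] has the answer yes.

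Earlier work addresses related minimization problems. In a bimachine, whose left automaton does not see the look-ahead, each automaton can be minimized relative to the other in polynomial time [11]. NP-completeness of exact minimization is known for unambiguous automata [12] and for a register problem on streaming transducers [3]. Pitt and Warmuth [16] showed that the smallest DFA consistent with a sample cannot be approximated within any polynomial unless P = NP; see also [6]. Their problem leaves most values unspecified, whereas our functions are completely specified.

**Outline.** Section 2 fixes the definitions. Section 3 builds functions whose look-ahead must find a winner among many players. Sections 4 and 5 prove the two lower bounds on normal forms, and Section 6 treats learning.

## 2 Transducers and Normal Forms

A *look-ahead* $A$ is a complete DFA that reads from right to left. We write $v\cdot p$ for the state reached from $p$ on $v$, and $A(v)$ when $p$ is the initial state. A $\mathrm{DT}_\ell$ is a pair $N=\langle A,M\rangle$, where $M$ is a deterministic left-to-right transducer with final outputs. In an input $uav$, the letter $a$ is annotated with $A(av)$, and $M$ runs on the annotated word.

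The states of $N$ are those of $A$ and $M$. The size $|N|$ is the length of an explicit encoding, so it is at least the number of states. We write $\mathrm{opt}(\tau)$ for the least size of a $\mathrm{DT}_\ell$ defining $\tau$.

A *normal form* assigns to each rational function $\tau$ a $\mathrm{DT}_\ell$ $\mathrm{nf}(\tau)$ that defines it. One could take the lexicographically first smallest $\mathrm{DT}_\ell$, so a lower bound needs some further requirement. We consider two, separately.

**Definition 1.** A *symmetry* of $\tau$ is a permutation $\pi$ of the input letters such that $\tau(\pi u)=\tau(u)$ for all $u$. A look-ahead $A$ is *invariant* for $\tau$ if $A(v)=A(v')$ implies $A(\pi v)=A(\pi v')$ for every symmetry $\pi$.

If a normal form commutes with the renaming of input letters, up to the names of states, then its look-aheads are invariant.

**Definition 2.** A normal form is *effective* if $\mathrm{nf}(\tau)$ can be computed from every $\mathrm{DT}_\ell$ $N$ for $\tau$ in time polynomial in $|N|+|\mathrm{nf}(\tau)|$.

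We recall the two normal forms of [4] for total functions. The *differences* of two suffixes $v,v'$ are the pairs $(\tau(uv),\tau(uv'))$, for all $u$, with their longest common prefix removed.

- The *right-minimal* look-ahead identifies the suffixes that have finitely many differences. It is invariant.
- The *diagonal* look-ahead is found by trying the pairs $(m,l)$ in the order $(1,1),(1,2),(2,1),(1,3),\dots$. Each attempt merges suffixes with at most $m$ differences, and succeeds if it creates at most $l$ states.

In both cases, $M$ is the minimal earliest transducer for the chosen look-ahead.

## 3 Building Hard Functions

A *contest* consists of a finite set $I$ of *players* and pairwise disjoint languages $W_i$, $i\in I$, over an alphabet disjoint from $I$. Player $i$ *wins* the words of $W_i$. The *function of the contest* is total. It outputs the letter $1$ on
$$\bigcup_{i\in I} I^*\,i\,I^*\,W_i$$
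and the letter $0$ elsewhere.

A *guide* is a look-ahead in which each state names at most one player, and $A(v)$ names $i$ whenever $v\in W_i$. It may name anyone on words without a winner. As in the majority algorithm of Boyer and Moore [5], one pass proposes a candidate and another verifies it.

**Lemma 1.** *Given a guide with $l$ states and DFAs with at most $m$ states for the $W_i$, one can build in polynomial time a $\mathrm{DT}_\ell$ with $l+O(m|I|)$ states for the function of the contest.*

*Proof.* Let the guide ignore the letters of $I$. The transducer reads the candidate $i$ from the first annotation, runs a DFA for $I^*iI^*W_i$, and outputs the verdict at the end. If there is no candidate, it outputs $0$. □

Conversely, the look-ahead must leave few candidates.

**Lemma 2.** *Let $\langle A,M\rangle$ define the function of a contest. If $v_1,\dots,v_k$ are won by distinct players and $A(v_1)=\dots=A(v_k)$, then $M$ has at least $2^k-2$ states.*

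*Proof.* For each nonempty proper subset $X$ of these players, let $u_X\in I^*$ list $X$. The annotation of $u_X$ in $u_Xv_j$ does not depend on $j$. So neither the state of $M$ after $u_X$ nor its output so far depends on $j$. This output is a prefix of both $0$ and $1$, and is therefore empty.

The annotation of $v_j$ does not depend on $X$. Thus the state after $u_X$ determines the values on all the words $u_Xv_j$, and these determine $X$. □

We build contests from blocks. A block hides a label so that any one label is cheap to test, while testing many is expensive. Fix a finite set $\Lambda$ of *labels*, a set $K$ of $|\Lambda|^2$ *cells*, and a finite cyclic group $T$ of *tags*.

**Definition 3.** A *block* is a letter $(y,\xi)\in K\times T$, its *query*, followed by any number of letters from $\Lambda\times K\times T$, its *entries*. It *selects* $(\lambda,t)$ if the leftmost entry with label $\lambda$ or cell $y$ exists and equals $(\lambda,y,t-\xi)$.

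Such an entry is the leftmost one with cell $y$, so a block selects at most one pair.

*Example 1.* Let $T$ be trivial and let the query ask for cell 2. The entries $(a,1)(b,2)(c,2)$ select $b$. The entries $(b,1)(b,2)(c,2)$ select nothing.

A left-to-right DFA can test whether a given pair is selected by storing the query. A look-ahead can *watch* a label $\lambda$ with a register that is either empty or holds an element of $K\times T$. The register starts empty. An entry $(\lambda,y,\sigma)$ sets it to $(y,\sigma)$, and an entry with another label and the stored cell empties it. On reaching the query $(y,\xi)$, the block selects $(\lambda,t)$ exactly when the register holds $(y,t-\xi)$. Both tasks need $O(|K||T|)$ states.

A block is *plain* if it has one entry for each label, in a fixed order, and these entries have distinct cells. Given a look-ahead, a plain block $b$ *excludes* $(\lambda,t)$ at state $p$ if no plain block $b'$ with $b'\cdot p=b\cdot p$ selects $(\lambda,t)$. The next lemma is a variant of the one-way communication bound for indexing [13].

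**Lemma 3.** *Let $p$ be a state of a look-ahead with $l$ states. There are numbers $e_\lambda\ge0$ with $\sum_\lambda e_\lambda\le\ln(2l)$ such that, for every $(\lambda,t)$, a uniformly random plain block fails to exclude $(\lambda,t)$ at $p$ with probability at least $\exp(-e_\lambda)$. In particular, it excludes this pair with probability at most $e_\lambda$.*

*Proof.* The entry lists of plain blocks form a subset $X$ of $(K\times T)^\Lambda$. Its density is at least $1-\binom{|\Lambda|}{2}/|K|\ge\frac12$.

Partition $X$ according to the state $x\cdot p$, and write $[x]$ for the class of $x$. Let $d_\lambda(x)$ be the fraction of $K\times T$ that occurs as the $\lambda$-coordinate of a member of $[x]$. A class is contained in the product of its projections, so
$$\prod_\lambda d_\lambda(x)\ \ge\ \frac{|[x]|}{2|X|}.$$
Put $e_\lambda=\mathbb E\ln(1/d_\lambda(x))$ for uniform $x\in X$. Since there are at most $l$ classes, Jensen's inequality gives
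$$\sum_\lambda e_\lambda\ \le\ \ln\mathbb E\,\frac{2|X|}{|[x]|}\ \le\ \ln(2l).$$

Now fix $x$ and draw the query $(y,\xi)$. With probability $d_\lambda(x)$, the pair $(y,t-\xi)$ is the $\lambda$-coordinate of some $x'\in[x]$. In that case $(y,\xi)x'$ selects $(\lambda,t)$ and reaches the same state as $(y,\xi)x$. Finally, $\mathbb E\,d_\lambda(x)\ge\exp(-e_\lambda)$ by Jensen's inequality. □

## 4 Invariant Normal Forms

Let $I=\Lambda=\{1,\dots,n\}$ and let $T$ be trivial. Player $i$ wins the concatenations of exactly $n$ blocks that all select $i$. Let $\tau_n$ be the function of this contest. Its alphabet has $O(n^3)$ letters.

A look-ahead can test the players one after another, but this requires choosing an order on them. We show that an invariant look-ahead cannot do so. Orbit counting plays a similar role in lower bounds for symmetric circuits [1].

**Theorem 1.** *Let $n\ge7$.*

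1. *Some $\mathrm{DT}_\ell$ with $O(n^4)$ states defines $\tau_n$.*
2. *Every $\mathrm{DT}_\ell$ for $\tau_n$ with an invariant look-ahead has at least $2^{n/3}$ states.*
3. *The diagonal form of $\tau_n$ has at least $2^{n/3}-2$ states, for every order on the letters.*

*Proof.* (1) The guide watches label $j$ in the $j$-th block from the right. If that block selects $j$, the guide enters an absorbing state naming $j$. On $W_i$, this happens exactly for $j=i$. The guide and the DFAs for the $W_i$ have $O(n^3)$ states, so Lemma 1 applies.

(2) Let $\langle A,M\rangle$ define $\tau_n$, where $A$ is invariant and has $l<2^{n/3}$ states. For a reachable state $p$, let $P_j(p)$ be the set of players $i$ such that $A(v)=p$ for some concatenation $v$ of $j$ blocks that all select $i$.

Every permutation $\pi$ of $\{1,\dots,n\}$, applied to players and labels, is a symmetry of $\tau_n$. By invariance, $\pi A(v)=A(\pi v)$ defines an action on the reachable states, and $P_j(\pi p)=\pi P_j(p)$. So if $|P_j(p)|=k$, then
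$$l\ \ge\ \binom nk\ \ge\ 2^{\min(k,n-k)}.$$
It follows that **no set $P_j(p)$ has its size in $[n/3,\,2n/3]$.**

We show by induction that for every $j$, some state $p$ has $|P_j(p)|>2n/3$. For $j=0$, take the initial state. Given $p$ for $j$, Lemma 3 provides a plain block $b$ that excludes at most $\ln(2l)\le n/3$ labels at $p$. Every player of $P_j(p)$ that is not excluded belongs to $P_{j+1}(b\cdot p)$. This set has more than $n/3$ elements, and hence more than $2n/3$.

For $j=n$, Lemma 2 shows that $M$ has at least $2^{2n/3}-2\ge2^{n/3}$ states.

(3) The only possible differences are $(\varepsilon,\varepsilon)$, $(0,1)$ and $(1,0)$. The diagonal search therefore succeeds at $(3,1)$ at the latest, with at most three states. Every player wins some word, so one state is reached by words won by at least $n/3$ different players. Lemma 2 gives the bound. □

For total functions, this bound is optimal up to a polynomial in the exponent. Indeed, the look-ahead of a smallest $\mathrm{DT}_\ell$ refines the right-minimal one. By guessing the finer annotation, a functional transducer of polynomial size computes $\tau$ from right-minimally annotated words. The function it defines is subsequential [18], and determinizing such a transducer gives at most exponentially many states [19]. So the right-minimal form has $2^{\mathrm{opt}(\tau)^{O(1)}}$ states.

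## 5 Effective Normal Forms

We now allow symmetries to be broken, and make the order in which to test the players hard to find.

A *constraint system* $\Phi$ has variables $Z$, a set of values $\Gamma$, and constraints $\Omega$. Each constraint has $q$ distinct variables and accepts a nonempty subset of $\Gamma^q$. Let $\mathrm{val}(\Phi)$ be the largest fraction of constraints satisfied by one assignment. The requirements "distinct" and "nonempty" are harmless: dummy variables ensure the first, and a constraint that accepts nothing reveals unsatisfiability.

**Theorem 2 (Arora et al. [2] and Raz [17]; Dinur, Harsha and Kindler [8]).**

1. *For every $\epsilon>0$ there is a set $\Gamma$ such that, with $q=2$, it is NP-hard to distinguish $\mathrm{val}(\Phi)=1$ from $\mathrm{val}(\Phi)\le\epsilon$.*
2. *For some $\gamma>0$, formulas of length $s$ reduce in polynomial time to systems with $q\le(\log\log s)^{O(1)}$ and $|\Gamma|=s^{o(1)}$, whose constraints can be evaluated in polynomial time. Satisfiable formulas give value $1$, and the others give value at most $s^{-\gamma}$.*

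**Proposition 1.** *There is an integer $c$ with the following property. From $\Phi$ and $n\ge\max(4,|Z|,|\Omega|,|\Gamma|^q)$, one can compute in time $n^{O(|\Gamma|)}$ a $\mathrm{DT}_\ell$ for a total function $\tau_\Phi:\{0,1\}^*\to\{0,1\}$ such that:*

- *if $\mathrm{val}(\Phi)=1$, then $\mathrm{opt}(\tau_\Phi)\le n^c$;*
- *if $\mathrm{val}(\Phi)<1/(8h^q)$ for a positive integer $h\le n$, then every $\mathrm{DT}_\ell$ that agrees with $\tau_\Phi$ on all words of length at most $n^c$ has more than $n^h/2$ states.*

We first work over an alphabet of polynomial size.

**The contest.** View $\Gamma$ as a cyclic group, and put
$$L=|\Gamma|^q,\qquad G=9n^5,\qquad R=33Gn^4,\qquad I=[G]\times\Omega\times\Gamma^q\times[R],$$
where $[m]=\{1,\dots,m\}$. Player $(g,\rho,a,r)$ belongs to *group* $g$. The labels are $\Lambda=\Gamma\sqcup\{*\}\sqcup I$. The tags form a cyclic group of order $|I|$, which we identify with $I$.

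A *round* is a word $zbz$, where $z\in Z$ and $b$ is a block. A sequence of $LG$ rounds is divided, from the right, into $L$ *phases* indexed by $j\in\Gamma^q$. The rounds of each phase are numbered $1,\dots,G$ from the right.

In phase $j$, player $(g,\rho,a,r)$ has the *role* $(\rho,a+j)$. A role $(\rho,a')$ is *accepting* if $\rho$ accepts $a'$. Each role is held by $R$ players of each group. Shifts of this kind go back to reductions to graph colouring [14].

In round $g$ of a phase, when this round is $zbz$, the *label of player $i$* is defined as follows.

- If $i$ is in group $g$ and its role $(\rho,a')$ is accepting, its label is the value that $a'$ gives to $z$. If $z$ does not occur in $\rho$, its label is $*$.
- Otherwise its label is $i$ itself, and we call this label *private*.

Player $i$, with label $\lambda$, *passes* the round if $b$ selects $(\lambda,i)$. It wins the sequences of $LG$ rounds that it passes entirely. The languages $W_i$ are disjoint and have DFAs of size $n^{O(1)}$.

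**Lemma 4.** *A guide for this contest can be computed in time $n^{O(|\Gamma|)}$. If $\mathrm{val}(\Phi)=1$, there is a guide with $n^{O(1)}$ states.*

*Proof.* The first guide watches all labels of $\Gamma\cup\{*\}$ in every round. When a watched label is selected, it names the selected tag from then on. On $W_i$, every selected tag is $i$. Moreover, $i$ has an accepting role in some phase, so its label is watched in some round.

Now let $\alpha$ satisfy $\Phi$. In a round $zbz$, the second guide watches only $\alpha(z)$ and $*$. Consider player $(g,\rho,a,r)$ and the phase $j$ for which $a+j$ is the restriction of $\alpha$ to $\rho$. In round $g$ of that phase, its label is one of the two watched labels. □

A round is *plain* if its block is. We show that, when $\Phi$ has small value, a small look-ahead can be made to eliminate few players in each phase.

**Lemma 5.** *Suppose that $\mathrm{val}(\Phi)<1/(8h^q)$ with $h\le n$, and let $A$ have $l\le n^h/2$ states. For every phase and every state $p$, there is a state $p'$ with the following property. Each player, with at most $|I|/(2L)$ exceptions, passes some sequence of $G$ plain rounds of this phase that leads from $p$ to $p'$.*

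*Proof.* Note that $\ln(2l)\le h\ln n\le n^2$. For a state $p'$, let $P(p')$ be the set of players that have no such sequence.

Draw the $G$ rounds independently, each with a uniform variable and a uniform plain block. Run $A$ from $p$ and call the last state $p_G$. A round *excludes* player $i$, with label $\lambda$, if its block excludes $(\lambda,i)$ at the state where $A$ starts reading that block.

If no round excludes $i$, each block can be replaced by one that $i$ passes, without changing the states between blocks. Hence
$$\text{every player of }P(p_G)\text{ is excluded by some round.}\tag{1}$$

Let $Y$ be the set of players excluded by a round in which their label is private. Private labels are distinct, so Lemma 3 gives $\mathbb E|Y|\le Gn^2$. Thus $|Y|\le2Gn^2$ with probability at least $\frac12$. We claim that every fixed set $P$ with $|P|>|I|/(2L)$ satisfies
$$\Pr\big[\,P(p_G)=P\ \text{ and }\ |Y|\le2Gn^2\,\big]<\frac1{2l}.\tag{2}$$
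There are at most $l$ sets $P(p')$. So (2) implies that $|P(p_G)|\le|I|/(2L)$ with positive probability, which proves the lemma.

To prove (2), fix $P$, so that $|P|>G|\Omega|R/2$. Call a group *heavy* if it has at least $|\Omega|R/4$ players in $P$. Each group has $|\Omega|LR$ players, so at least $G/(4L)\ge G/(4n)$ groups are heavy.

Within a group, call a role *heavy* if at least $R/(8L)$ of its players are in $P$. The other roles contribute at most $|\Omega|R/8$ players of $P$. So a heavy group has at least $|\Omega|/8$ heavy roles.

Suppose first that some heavy role is not accepting. Its players have private labels throughout the phase. By (1), $P(p_G)=P$ then forces $|Y|\ge R/(8L)>2Gn^2$, and the event in (2) is empty. We may therefore assume that all heavy roles are accepting.

Let $g$ be a heavy group. Its heavy roles give at least $h$ different values to some variable $z_g$. Otherwise, assign each variable independently and uniformly one of the values that these roles give it, or an arbitrary value if there is none. Each heavy role agrees with this assignment with probability at least $h^{-q}$, and at most one role of each constraint agrees with it. This would give $\mathrm{val}(\Phi)\ge1/(8h^q)$.

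Condition on the rounds read before round $g$. With probability at least $1/n$, round $g$ uses $z_g$. Condition on this too, which fixes the state where its block is read. By Lemma 3, one of the $h$ values $\lambda$ has $e_\lambda\le\ln n$. Choose a heavy role that gives this value to $z_g$.

Each of this role's players in $P$ escapes exclusion in round $g$ with probability at least $1/n$. The fraction that escapes lies in $[0,1]$, so it is at least $1/(2n)$ with probability at least $1/(2n)$. Consequently, whatever the earlier rounds were, the following event has probability at least $1/(2n^2)$:

> $E_g$: at least $R/(16n^2)$ players of $P$ in group $g$ are not excluded by round $g$.

If $E_g$ holds and $P(p_G)=P$, then by (1) these players are excluded by other rounds, where their labels are private. This gives $|Y|\ge R/(16n^2)>2Gn^2$. So the event in (2) requires $E_g$ to fail for every heavy group. Its probability is at most
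$$\Big(1-\frac1{2n^2}\Big)^{G/(4n)}\le\exp\Big(-\frac{9n^2}{8}\Big)<\frac1{2l}.\qquad\square$$

*Proof of Proposition 1.* Encode the letters by binary words of one common length $O(\log n)$. Let $\tau_\Phi$ be the function of the contest on encoded words, and $0$ elsewhere. Guides and DFAs can decode letters at polynomial cost. Lemmas 1 and 4 therefore give both the construction and the first assertion.

For the second assertion, suppose that the look-ahead has at most $n^h/2$ states. It induces a look-ahead with the same states on the original letters. Apply Lemma 5 to the $L$ phases in turn, starting from the initial state. At least $|I|/2$ players are never exceptions, and they win sequences of plain rounds that all reach the same state.

The proof of Lemma 2 applies unchanged to encoded words. It shows that the transducer has at least $2^{|I|/2}-2>n^n\ge n^h$ states. The only values used are on words made of at most $|I|$ players followed by $LG$ plain rounds. For a suitable constant $c$, their encodings have length at most $n^c$. □

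**Theorem 3.** *For every positive integer $C$, the following problem is NP-hard. Given a $\mathrm{DT}_\ell$ for a total function $\tau:\{0,1\}^*\to\{0,1\}$ and a unary number $k$, distinguish $\mathrm{opt}(\tau)\le k$ from the case where every $\mathrm{DT}_\ell$ agreeing with $\tau$ up to length $k$ has more than $k^C$ states.*

*Proof.* Put $h=cC+1$ and use Theorem 2(1) with $\epsilon<1/(8h^2)$. Apply Proposition 1 with the least admissible $n\ge h$, and put $k=n^c$. As $\Gamma$ is fixed, the reduction is polynomial. Finally, $n^h/2\ge k^C$. □

The *blow-up* $f(k)$ of a normal form is the maximum of $|\mathrm{nf}(\tau)|$ over all total $\tau:\{0,1\}^*\to\{0,1\}$ with $\mathrm{opt}(\tau)\le k$.

**Theorem 4.** *There is a constant $d$ such that the blow-up $f$ of every effective normal form satisfies the following.*

1. *Unless P = NP, $f$ is not polynomially bounded.*
2. *Unless SAT is decidable in time $2^{s^{o(1)}}$ on formulas of length $s$, we have $f(k)>2^{k^{1/(\log\log k)^d}}$ for infinitely many $k$.*

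*Proof.* By running the normalization with a time limit, one can decide whether $|\mathrm{nf}(\tau)|\le B$ in time polynomial in $|N|+B$. If $f(k)\le k^C$ for large $k$, taking $B=k^C$ solves the problem of Theorem 3. This proves (1).

For (2), use Theorem 2(2). Choose a constant $\kappa\ge1$ with $q\le Q=\lceil(\log\log s)^\kappa\rceil$, and put
$$n=s^Q,\qquad h=\lfloor s^{\gamma/(2Q)}\rfloor,\qquad k=n^c,\qquad d=2\kappa+1.$$
For large $s$, these values are admissible in Proposition 1, and $h^qs^{-\gamma}\le s^{-\gamma/2}<1/8$. Also $cQ/(\log\log k)^d=o(1/Q)$, so $k^{1/(\log\log k)^d}\le h$.

Suppose that the stated bound fails for all large $k$. Then satisfiable formulas give $|\mathrm{nf}(\tau_\Phi)|\le2^h$, whereas unsatisfiable ones give $|\mathrm{nf}(\tau_\Phi)|>n^h/2\ge2^h$. The test with $B=2^h$ decides SAT in time $n^{O(|\Gamma|)}2^{O(h)}=2^{s^{o(1)}}$. □

## 6 Queries and Characteristic Samples

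A *query learner* may ask for values of $\tau$. It may also propose a $\mathrm{DT}_\ell$, which is either confirmed or answered by a counterexample. It is *polynomial* if its running time is always polynomial in $\mathrm{opt}(\tau)$ and the length of the longest counterexample received.

**Corollary 1.** *Unless P = NP, there is no polynomial query learner for the total rational functions $\{0,1\}^*\to\{0,1\}$.*

*Proof.* Simulate the learner on an instance of Theorem 3. Give only counterexamples of length at most $k$, and stop when a hypothesis has none. Such counterexamples can be found by breadth-first search in an automaton of polynomial size. This automaton guesses both annotations, runs both transducers, and records each output as $\varepsilon$, $0$, $1$ or invalid.

For a suitable constant $C$, if $\mathrm{opt}(\tau)\le k$ then the simulation stops within $k^C$ steps of the learner, at a hypothesis with at most $k^C$ states. In the other case of Theorem 3, no such hypothesis exists. □

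A *sample learner* receives a DFA $D$ for the domain of $\tau$ and a finite sample $S\subseteq\tau$, and runs in time polynomial in their sizes. A sample is *characteristic* if the learner returns one and the same $\mathrm{DT}_\ell$ for $\tau$ on all samples of $\tau$ that contain it. The learner of [4] converges in this sense, to the diagonal form.

For the fixed domain $\{0,1\}^*$, suppose that characteristic samples were computable in polynomial time from arbitrary $\mathrm{DT}_\ell$s. Any two characteristic samples give the same output as their union. The learner would thus define a normal form computable in polynomial time. Applied to a smallest $\mathrm{DT}_\ell$, this computation shows that the blow-up is polynomial, so P = NP by Theorem 4.

When the domain varies, no assumption on computing the samples is needed. We use a product construction over graph colouring, in the spirit of [6].

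**Theorem 5 (Feige and Kilian [10], Zuckerman [20]).** *For every $\epsilon>0$, it is NP-hard to distinguish $n$-vertex graphs that are colourable with at most $n^\epsilon$ colours from those whose independent sets all have at most $n^\epsilon$ vertices.*

**Theorem 6.** *Unless P = NP, no sample learner has characteristic samples of size polynomial in $|D|+\mathrm{opt}(\tau)$. This holds already for finite domains, with the alphabets given as part of the input.*

*Proof.* Suppose that such a learner exists. For some positive integer $C$, its output on a smallest characteristic sample has size at most $(|D|+\mathrm{opt}(\tau))^C$. If the domain is finite, it returns the same $\mathrm{DT}_\ell$ on the complete sample $S=\tau$.

Put $r=3C+1$ and $k=r^2+r+1$. Take a graph on $V=[n]$ from Theorem 5, with $\epsilon=1/k$ and $n$ large. The domain consists of all words over $V$ of length $1+r+r^2+k$, written as
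$$i\;x_1\cdots x_r\;t_1\cdots t_r\;y_1\cdots y_k\qquad(t_j\in V^r).$$
The output is $x_jt_j$ if $i\le k$, the vertices $x_1,\dots,x_r$ form an $r$-clique, and $y_i=x_j$. Otherwise the output is empty. The complete sample can be written in polynomial time.

Suppose that the graph is colourable with at most $n^{1/k}$ colours. A look-ahead with $O(n)$ states stores the colours of $y_1,\dots,y_k$. At most one vertex $x_j$ of a clique has the colour of $y_i$, so the transducer needs to store only $i$, the clique, and this one word $t_j$. It has $O(n^{2r})$ states and $O(n^{2r+2})$ rules. Thus $|D|+\mathrm{opt}(\tau)\le n^{3r}$, and the learner's output has size at most $n^{3rC}<n^{r^2}$.

Suppose instead that all independent sets have at most $n^{1/k}$ vertices, and let $\langle A,M\rangle$ define $\tau$. Put $V_{p,i}=\{y_i: y\in V^k,\ A(y)=p\}$. There are two cases.

- Some $V_{p,i}$ contains a clique $x_1,\dots,x_r$. Choose $r$ suffixes $y$ that witness this. On a prefix $i\,x_1\cdots x_r\,t_1\cdots t_r$ they induce the same annotation, and their outputs begin with distinct letters. So $M$ outputs nothing on this prefix, and its state determines $t_1,\dots,t_r$. Hence $M$ has at least $n^{r^2}$ states.
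- No $V_{p,i}$ contains an $r$-clique. The Ramsey bound $R(r,\alpha+1)\le(\alpha+1)^{r-1}$ gives $|V_{p,i}|\le(2n^{1/k})^r$. Each state is then reached by at most $2^{rk}n^r$ words of $V^k$. Hence $A$ has at least $n^{k-r}/2^{rk}\ge n^{r^2}$ states.

The size of the learner's output therefore distinguishes the two kinds of graphs. □

**Conclusion and Future Work.** The diagonal form can be exponentially larger than the smallest $\mathrm{DT}_\ell$. Every invariant normal form shares this defect, and effective ones nearly do unless SAT has subexponential algorithms. Two gaps remain. Theorem 4 falls short of a bound $2^{k^{\delta}}$ with constant $\delta>0$. Our learning bounds also leave out a single fixed domain with no restriction on computing characteristic samples, where an example may itself encode a transducer.
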